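\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\def\phi{\varphi}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}

\begin{document}

\centerline{\bf FULLY EFFICIENT AND UNIVERSALLY CONSISTENT}
\centerline{\bf TESTS OF EXPONENTIALITY BASED ON THE}
\centerline{\bf YANEV--CHAKRABORTY CHARACTERIZATION}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}

In this paper we build, from the Yanev--Chakraborty characterization, a single test of exponentiality whose local Bahadur efficiency equals one against every regular alternative. We also prove the characterization itself with no assumption on the underlying law. Let $X_1,\dots,X_n$ be non-negative i.i.d.\ observations with a continuous df $F$. The hypothesis $H_0$ states that $F(t)=1-e^{-\lambda t}$, $t\ge0$, for an unspecified $\lambda>0$.

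Fix integers $1\le m<k$ and put
$$
S(x_1,\dots,x_k)=\max(x_1,\dots,x_m)+\sum_{j=m+1}^k\frac{x_j}{j}.
$$
By the Sukhatme--R\'enyi decomposition, the maximum of $r$ standard exponential rv's is distributed as a sum of independent exponential rv's with rates $1,\dots,r$. Hence exponential samples satisfy
\begin{equation}\label{char}
\max(X_1,\dots,X_k)\stackrel{d}{=}S(X_1,\dots,X_k).
\end{equation}
The converse was proved by Arnold and Villase\~nor \cite{AV} for $k=2$, and by Yanev and Chakraborty for $k=3$ in \cite{YC13}, for $m=k-1$ in \cite{CY} and for all $m,k$ in \cite{YC16}. Other order statistics are treated in \cite{MO} and, most recently, in \cite{ADMO}. All these proofs compare Maclaurin coefficients and require an analytic density. Whether this requirement can be weakened is posed as an open question in \cite[Section 6]{YC16}.

Let $F_n(t)=n^{-1}\sum_i\one\{X_i<t\}$. The $V$-empirical df's of the two sides of \eqref{char} are
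$$
H_n(t)=F_n^k(t),\qquad
G_n(t)=n^{-k}\sum_{i_1,\dots,i_k=1}^n\one\{S(X_{i_1},\dots,X_{i_k})<t\}.
$$
For $k=3$, $m=2$, Volkova \cite{Vol} studied the statistics
$$
I_n=\int_0^\infty(H_n-G_n)\,dF_n,\qquad D_n=\sup_{t\ge0}|H_n(t)-G_n(t)|.
$$
She proved the asymptotic normality of $I_n$ and found the large deviations of both statistics. For four standard alternatives she reported local Bahadur efficiencies of at most $0.654$ for $I_n$ and at most $0.330$ for $D_n$. She also showed that each statistic is locally asymptotically optimal (LAO) in just one direction, up to a change of scale.

Jovanovi\'c et al.\ \cite{JMNOV} took $m=1$. With the best $k$ for each alternative, they reached the efficiencies $0.875$ (Makeham), $0.710$ (Weibull) and $0.723$ (gamma). Tests based on $V$-empirical Laplace transforms can be tuned to come close to one for particular alternatives, but the wide comparison in \cite{CMO} finds no test that is best against all of them; see also the survey \cite{Nik17}. Both \cite{Vol} and \cite{JMNOV} suggest that the weakness of $D_n$ may be inherent in the characterization. Both also assert that $D_n$ is consistent against every alternative, which the known forms of the characterization justify only for analytic densities.

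Our main result is Theorem \ref{main}. For $m=k-1$ and any $k\ge2$, in particular for Volkova's process $H_n-G_n$, it gives a scale-invariant statistic $T_n$, formed from weighted integrals of this process, with the following property.

\emph{The test based on $T_n$ is consistent against every continuous non-exponential law, and its domain of LAO is the whole class of regular alternatives.}

Thus the characterization entails no loss of local efficiency. The result rests on two uniqueness theorems. Theorem \ref{complete} says that the linearization of \eqref{char} vanishes on no square-integrable score except that of a change of scale. Theorem \ref{unique} answers the question of \cite{YC16}:

\emph{For any $1\le m<k$, the only laws on the real line satisfying \eqref{char} are the exponential laws and the point mass at zero.}

Once these theorems are available, the construction of $T_n$ uses known devices: sums of squared components, as in Neyman's smooth test \cite{Ney}, and the combination of tests through their attained levels, as in Berk and Jones \cite{BJ}. Omnibus tests of other kinds with optimality properties have long been known, see \cite{Tus}, \cite{IL}. What is new here is that the process $H_n-G_n$ suffices. The proof of Theorem \ref{unique} borrows the idea of sliding a barrier from the theory of elliptic equations \cite{BN}.

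\section{Integral statistics $I_n(w)$}

In this section and the next one $m=k-1$. For a real polynomial $w$ define
$$
I_n(w)=\int_0^\infty\bigl(H_n(t)-G_n(t)\bigr)\,w(F_n(t))\,dF_n(t),
$$
so that $I_n(1)=I_n$. These statistics are scale-invariant, and under $H_0$ we take $\lambda=1$.

Let $F_0(t)=\max(1-e^{-t},0)$, let $Y_1,Y_2,\dots$ be independent rv's with df $F_0$, and let $M_r=\max(Y_1,\dots,Y_r)$, $M_0=0$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2=L^2((0,\infty),e^{-x}dx)$. We write $\cH$ for the orthogonal complement of the functions $1$ and $x$.

Consider the kernel $\one\{\max(x_1,\dots,x_k)<t\}-\one\{S(x_1,\dots,x_k)<t\}$. The sum of its conditional expectations, given in turn that each of the $k$ arguments equals $x$, is
\begin{align*}
\xi_t(x)={}&k\one\{x<t\}F_0^{k-1}(t)-(k-1)P\bigl(\max(x,M_{k-2})+Y_k/k<t\bigr)\\
&-F_0^{k-1}(t-x/k).
\end{align*}
The kernel has zero integral with respect to the $k$-fold product of the measure $c\lambda e^{-\lambda x}dx$ for all $c,\lambda>0$. Differentiation in $c$ and $\lambda$ at $c=\lambda=1$ gives $\langle\xi_t,1\rangle=\langle\xi_t,1-x\rangle=0$. So $\xi_t\in\cH$, and also $|\xi_t|\le k$. Put
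$$
\psi_w(x)=\int_0^\infty\xi_t(x)\,w(F_0(t))\,e^{-t}dt .
$$

\begin{theorem}\label{normal}
For every non-zero polynomial $w$ the function $\psi_w$ is a non-zero element of $\cH$, and under $H_0$
$$
I_n(w)=\frac1n\sum_{i=1}^n\psi_w(X_i)+O_P(n^{-1}),\qquad
\sqrt n\,I_n(w)\stackrel{d}{\longrightarrow}\mathcal N(0,\|\psi_w\|^2).
$$
\end{theorem}

\begin{proof}
For $w(y)=y^l$ the statistic $I_n(w)$ is the $V$-statistic with kernel
$$
\bigl[\one\{\max(x_1,\dots,x_k)<x_0\}-\one\{S(x_1,\dots,x_k)<x_0\}\bigr]\prod_{i=1}^l\one\{x_{k+i}<x_0\}.
$$
By \eqref{char}, its conditional expectation given any one of $x_0,x_{k+1},\dots,x_{k+l}$ vanishes. Those given $x_1,\dots,x_k$ add up to $\psi_w$. By linearity and symmetrization, every $I_n(w)$ is a $V$-statistic of some degree $r$ with a bounded centered symmetric kernel whose projection is $\psi_w/r$. The expansion and the limit law follow from Hoeffding's decomposition \cite{KB}.

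It remains to show that $\psi_w\ne0$. The polynomials $w_j(y)=j(1-y)^{j-1}$, $j\ge1$, form a basis. For $\psi_j:=\psi_{w_j}$ we have
\begin{equation}\label{psij}
\psi_j(x)=kEe^{-j\max(x,M_{k-1})}-\frac{k(k-1)}{k+j}Ee^{-j\max(x,M_{k-2})}-e^{-jx/k}Ee^{-jM_{k-1}}.
\end{equation}
Since $Ee^{-j\max(x,M_r)}=j\int_x^\infty F_0^r(t)e^{-jt}dt$, the first two terms are combinations of $e^{-lx}$ with $l\ge j$. In a non-trivial combination of the $\psi_j$, the term $e^{-jx/k}$ with the smallest $j$ therefore cannot cancel.
\end{proof}

Next we show that these projections span $\cH$. We need to locate the roots of a characteristic equation.

\begin{lem}\label{roots}
Let $\rho(z)=k^{-z}\prod_{i=1}^{k-1}(1+z/i)$. The only root of $\rho(z)=1$ in the strip $-\frac12\le\re z\le0$ is $z=0$, and it is simple.
\end{lem}

\begin{proof}
We have $\rho(0)=1$ and $\rho'(0)=\sum_{i<k}1/i-\ln k>0$. Write
$$
\rho(z)=\prod_{i=1}^{k-1}r_i,\qquad r_i=(1+z/i)(1+1/i)^{-z},\qquad z=-\alpha+y\sqrt{-1}\ne0,
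$$
where $0\le\alpha\le\frac12$ and, by symmetry, $y\ge0$. If $y=0$, then $0<r_i<1$ by Bernoulli's inequality. If $y^2>\alpha+\alpha^2$, then Taylor's formula gives
$$
(1+1/i)^{-2\alpha}\le1-\frac{2\alpha}{i}+\frac{2\alpha^2+\alpha}{i^2}<1-\frac{2\alpha}{i}+\frac{\alpha^2+y^2}{i^2}=|1+z/i|^2,
$$
so $|r_i|>1$ for all $i$.

In the remaining case $0<y^2\le\alpha+\alpha^2<1$, and $|i+z|^2\le i^2-\alpha(2i-1-2\alpha)\le i^2$. An argument of $r_i$ is
$$
\vartheta_i=\arcsin\frac{y}{|i+z|}-y\ln(1+1/i)=\arctan\frac{y}{i-\alpha}-y\ln(1+1/i).
$$
The first expression is at least $y/i-y\ln(1+1/i)>0$. The second is at most $y/(i-\frac12)-y/(i+1)\le 3/(2i^2)$. Thus $0<\sum\vartheta_i<\pi^2/4<2\pi$, and again $\rho(z)\ne1$.
\end{proof}

\begin{theorem}\label{complete}
If $\phi\in L^2$ and $\langle\xi_t,\phi\rangle=0$ for all $t>0$, then $\phi(x)=C_1+C_2x$ a.e. The functions $\psi_w$ form a dense subspace of $\cH$.
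\end{theorem}

\begin{proof}
Put $u(t)=\int_0^t\phi(x)e^{-x}dx$. By Fubini's theorem, for any $\phi\in L^2$,
\begin{align*}
\langle\xi_t,\phi\rangle={}&kF_0^{k-1}(t)u(t)-k(k-1)\int_0^tF_0^{k-2}(y)u(y)e^{-k(t-y)}dy\\
&-\int_0^tu(k(t-y))\,dF_0^{k-1}(y).
\end{align*}
So the assumption is equivalent to
\begin{equation}\label{lin}
u(t)=\int_0^ku(tx)\,\pi_t(x)\,dx,\qquad t>0,
\end{equation}
where, for $0<x<k$,
\begin{align*}
\pi_t(x)=\frac{(k-1)t}{F_0^{k-1}(t)}\Bigl[&F_0^{k-2}(tx)e^{-kt(1-x)}\one\{x<1\}\\
&+k^{-2}F_0^{k-2}(t-tx/k)e^{-(t-tx/k)}\Bigr]>0.
\end{align*}
As $\xi_t\in\cH$, the functions $F_0(t)$ and $te^{-t}$, which correspond to $\phi=1$ and $\phi=1-x$, solve \eqref{lin}. Subtracting a constant from $\phi$, we may assume that $u(\infty)=0$. Note that $u$ is continuous and bounded, and that $|u(t)|\le\|\phi\|\sqrt t$.

We first prove that $u$ is differentiable at zero. As $t\to0$ we have $\pi_t(x)=\pi_0(x)+O(t)$ uniformly in $x$, where
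$$
\pi_0(x)=(k-1)x^{k-2}\one\{x<1\}+(k-1)k^{-2}(1-x/k)^{k-2}.
$$
Hence the bounded continuous function $R(t)=u(t)-\int_0^ku(tx)\pi_0(x)dx$ is $O(t^{3/2})$ at zero.

Write $\tilde f(s)=\int_0^\infty f(t)t^{-s-1}dt$ for the Mellin transform. Then $\tilde u$ is analytic for $0<\re s<\frac12$ and $\tilde R$ is analytic for $0<\re s<\frac32$. Moreover, $\tilde R$ is bounded on closed substrips and, by Plancherel's theorem, square-integrable on vertical lines. In the first strip $\tilde R=(1-\chi)\tilde u$, where
$$
\chi(s)=\int_0^kx^s\pi_0(x)dx=\frac{k-1}{s+k-1}+\frac{k^{s-1}(k-1)!}{(s+1)\cdots(s+k-1)}.
$$
This can be rewritten as
$$
1-\chi(s)=\frac{s}{s+k-1}\Bigl(1-\frac1{\rho(s-1)}\Bigr).
$$
In the strip $\frac14\le\re s\le\frac54$ we have $\chi(s)=O(1/|s|)$, so $1-\chi$ has finitely many zeros there. By Lemma \ref{roots} we can choose $\frac14<\beta_0<\frac12$ and $1<\beta_1<\frac54$ so that its only zero in $\beta_0\le\re s\le\beta_1$ is the simple zero $s=1$.

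On the line $\re s=\beta_0$ the transform of $u-R$ equals $\chi\tilde R/(1-\chi)$. This function is integrable on both boundary lines by the Cauchy--Schwarz inequality, and it tends to zero as $|s|\to\infty$ between them. We apply the inversion formula and move the line of integration to $\re s=\beta_1$. The residue at $s=1$ gives $u(t)-R(t)=Ct+O(t^{\beta_1})$. Therefore $u(t)=Ct+o(t)$ as $t\to0$, with a real constant $C$.

Now let $v(t)=(u(t)-Cte^{-t})/F_0(t)$. This function is continuous on $(0,\infty)$ and tends to zero at both ends. By \eqref{lin},
$$
v(t)=\int_0^kv(tx)\,\frac{F_0(tx)\pi_t(x)}{F_0(t)}\,dx,
$$
and the fraction is a positive probability density on $(0,k)$. If $v$ had a positive maximum or a negative minimum at $t_0$, it would be constant on $(0,kt_0)$, contrary to $v(0+)=0$. So $v\equiv0$ and $\phi(x)=C(1-x)$.

Finally, let $\phi\in\cH$ be orthogonal to all $\psi_w$. The function $t\mapsto\langle\xi_t,\phi\rangle$ is bounded, continuous and orthogonal to all polynomials in $F_0(t)$, so it vanishes. Then $\phi$ is linear, and hence $\phi=0$.
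\end{proof}

\section{Large deviations and local efficiency of $N_{n,d}$}

Apply the Gram--Schmidt process to $\psi_1,\psi_2,\dots$. By Theorems \ref{normal} and \ref{complete}, it yields polynomials $v_1,v_2,\dots$ of degrees $0,1,\dots$ such that $\psi_{v_1},\psi_{v_2},\dots$ is an orthonormal basis of $\cH$. Let $\Pi_d$ be the orthogonal projection onto the span of the first $d$ basis functions, and put
$$
N_{n,d}=\Bigl(\sum_{j=1}^dI_n^2(v_j)\Bigr)^{1/2},\qquad Q_{n,d}(a)=P_{H_0}(N_{n,d}\ge a).
$$

We call a family of densities $g(x,\theta)$, $\theta\ge0$, on $(0,\infty)$ \emph{regular}, and write $g\in\cG$, if $g(x,0)=e^{-x}$ and the following two conditions hold as $\theta\to0$.

a) The family is differentiable in quadratic mean:
$$
\sqrt{g(x,\theta)}=e^{-x/2}\bigl(1+\tfrac12\theta\phi(x)\bigr)+o(\theta)\quad\text{in }L^2(dx),
$$
and the projection $\phi_0$ of the score $\phi$ onto $\cH$ is non-zero.

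b) The Kullback--Leibler distance to $H_0$,
$$
K(\theta)=\inf_{\lambda>0}\int_0^\infty g(x,\theta)\ln\frac{g(x,\theta)}{\lambda e^{-\lambda x}}\,dx,
$$
satisfies $2K(\theta)\sim\|\phi_0\|^2\theta^2$.

\noindent Condition b) is the usual expansion on which \cite{Vol} and \cite{JMNOV} rely; in their notation $h=\phi e^{-x}$ and $h_0=\phi_0e^{-x}$. The Makeham, Weibull, Lehmann and gamma families of \cite{Vol} are regular.

Let $L_n$ be the attained level of a statistic whose large values are significant. Its lower and upper Bahadur slopes $\underline c$ and $\overline c$ are the almost sure $\liminf$ and $\limsup$ of $-2n^{-1}\ln L_n$ under the alternative. For every sequence of statistics the Bahadur--Raghavachari inequality
\begin{equation}\label{BR}
\overline c(\theta)\le2K(\theta)
\end{equation}
holds, see \cite{Bah}, \cite{Nik95}. We say that the local Bahadur efficiency equals $e$ if both $\underline c(\theta)/(2K(\theta))$ and $\overline c(\theta)/(2K(\theta))$ tend to $e$ as $\theta\to0$. This agrees with the usual definition when the exact slope exists; we do not need its existence for fixed $\theta$.

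We use the following result of Nikitin and Ponikarov \cite{NP}.

\medskip
\noindent{\bf Proposition.} {\it Let $V_n$ be a $V$-statistic of degree $r$ with a bounded centered symmetric kernel whose projection has variance $\Delta^2>0$. Then for small $a>0$ we have $n^{-1}\ln P(V_n\ge a)\to-f(a)$, where $f$ is continuous and $f(a)\sim a^2/(2r^2\Delta^2)$ as $a\to0$.}

\begin{theorem}\label{smooth}
Fix $d\ge1$. Under $H_0$ we have $nN_{n,d}^2\stackrel{d}{\longrightarrow}\chi^2_d$. Both the lower and the upper limit of $-n^{-1}\ln Q_{n,d}(a)$ as $n\to\infty$ equal $\frac12a^2(1+o(1))$ as $a\to0$. For every $g\in\cG$ the local Bahadur efficiency of $N_{n,d}$ is
$$
e_d=\|\Pi_d\phi\|^2/\|\phi_0\|^2,
$$
and $e_d$ increases to $1$ as $d\to\infty$.
\end{theorem}

\begin{proof}
The limit law follows from Theorem \ref{normal}. If $w$ is a combination of $v_1,\dots,v_d$ whose vector of coefficients has unit length, then $\|\psi_w\|=1$. So the Proposition applies to $I_n(w)$ with $f(a)\sim a^2/2$. Given $\eta>0$, a finite net on the unit sphere provides a finite set $W$ of such polynomials with
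$$
(1-\eta)N_{n,d}\le\max_{w\in W}I_n(w)\le N_{n,d}.
$$
Hence the two limits lie between $\frac12(1-\eta)^2a^2(1+o(1))$ and $\frac12a^2(1+o(1))$. As $\eta$ is arbitrary, the second assertion follows.

Denote by $\cS F$ the df of $S(X_1,\dots,X_k)$. By the strong law for $V$-statistics with bounded kernels \cite{KB}, almost surely
\begin{equation}\label{lln}
I_n(w)\to I(F;w):=\int(F^k-\cS F)\,w(F)\,dF .
\end{equation}
The limit is the integral of a bounded kernel with respect to a product measure. Condition a) implies $g(x,\theta)=e^{-x}(1+\theta\phi(x))+o(\theta)$ in $L^1(dx)$, so under $g(\cdot,\theta)$ this limit equals $\theta\langle\psi_w,\phi\rangle+o(\theta)$. Consequently
$$
N_{n,d}\to b_d(\theta)=\theta\|\Pi_d\phi\|+o(\theta)\quad\text{a.s.}
$$
If $a<b_d(\theta)<a'$, then the attained level eventually lies between $Q_{n,d}(a')$ and $Q_{n,d}(a)$. Therefore both slopes equal $\theta^2\|\Pi_d\phi\|^2+o(\theta^2)$, which gives $e_d$. By Theorem \ref{complete}, $\Pi_d\phi\to\phi_0$.
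\end{proof}

In the same way, if $\Pi_d\phi\neq0$, the asymptotically normal statistic $I_n(w)$ with $\psi_w=\Pi_d\phi$ has efficiency $e_d$ against the given family.

As an illustration take $k=3$. Formula \eqref{psij} becomes
\begin{align*}
\psi_j(x)={}&\frac{3(j+1)}{j+3}e^{-jx}-\frac{6j(j+2)}{(j+1)(j+3)}e^{-(j+1)x}\\
&+\frac{3j}{j+2}e^{-(j+2)x}-\frac{2}{(j+1)(j+2)}e^{-jx/3}.
\end{align*}
In particular $\|\psi_1\|^2=23/10920$, the variance found in \cite{Vol}. We have $\|\Pi_d\phi\|^2=\beta^{\top}\Sigma^{-1}\beta$, where $\Sigma=(\langle\psi_i,\psi_j\rangle)_{i,j\le d}$ and $\beta=(\langle\psi_j,\phi\rangle)_{j\le d}$. Table 1 shows the rounded values of $e_d$; the scores are given up to linear functions. The row $d=1$ corresponds to Volkova's statistic $I_n$.

\begin{table}[h]\centering
\caption{Local Bahadur efficiencies of $N_{n,d}$ for $k=3$.}
\medskip
\begin{tabular}{|c|c|c|c|c|}
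\hline
Alternative & Makeham & Weibull & Lehmann & Gamma\\
Score & $-2e^{-x}$ & $(1-x)\ln x$ & $\ln(1-e^{-x})$ & $\ln x$\\
\hline
$d=1$ & 0.65 & 0.65 & 0.64 & 0.64\\
$d=2$ & 0.73 & 0.65 & 0.66 & 0.65\\
$d=3$ & 0.82 & 0.81 & 0.82 & 0.82\\
$d\to\infty$ & 1 & 1 & 1 & 1\\
\hline
\end{tabular}
\end{table}

\section{The characterization and the Kolmogorov-type statistic $D_n$}

In this section $1\le m<k$ are arbitrary. Our aim is to show that \eqref{char} has no irregular solutions.

Let $\nu$ be a locally finite measure on $[0,\infty)$ with right-continuous df $\Phi(t)=\nu[0,t]$. Extending the notation above, put
$$
\cS\Phi(t)=\nu^{\otimes k}\{x\in[0,\infty)^k:\ S(x)\le t\},
$$
and call $\Phi$ a \emph{solution} if $\cS\Phi=\Phi^k$. If $\Phi$ is a solution, then so is $c\,\Phi(\lambda t)$ for all $c,\lambda>0$. Thus $cF_0(\lambda t)$ is a solution. Taking $c=1/\lambda$ and letting $\lambda\to0$, we see that $\Phi(t)=t$ is one too. We also set $\sigma=S(1,\dots,1)$, so that $1+1/k\le\sigma\le k$.

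\begin{lem}\label{compare}
If $\Phi\le\Gamma$ are two such df's, then $\cS\Phi\le\cS\Gamma$. If in addition the measure $\gamma$ with df $\Gamma$ has a positive density, and $\cS\Phi(t_0)\ge\cS\Gamma(t_0)$ for some $t_0>0$, then $\Phi=\Gamma$ on $[0,kt_0)$.
\end{lem}

\begin{proof}
When all coordinates but one are fixed, the section of $\{S\le t\}$ is empty or is an interval $[0,y]$. So replacing $\nu$ by $\gamma$ in one coordinate at a time never decreases the measure of this set. Keeping only the gain from the last coordinate, we get
$$
\cS\Gamma(t_0)-\cS\Phi(t_0)\ge\int_{[0,t_0]}(\Gamma-\Phi)(k(t_0-y))\,\omega(dy),
$$
where $\omega$ is the image of $\gamma^{\otimes(k-1)}$ under $S(x_1,\dots,x_{k-1},0)$. If $\gamma$ has a positive density, then $\omega$ charges every open subinterval of $(0,\infty)$. If $\Gamma-\Phi$ is positive at a point of $[0,kt_0)$, then by right-continuity it is positive on an interval. In that case the integral is positive.
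\end{proof}

The next lemma carries a lower bound from a short interval near zero to all larger arguments.

\begin{lem}\label{barrier}
There is a constant $\kappa=\kappa(k)\in(0,1)$ with the following property. Let the probability df $F$ be a solution, and let
$$
0<c<1,\qquad 0<h\le\varepsilon\le a\le1,\qquad \varepsilon^2\le\kappa ha .
$$
If $F(t)\ge cF_0(t+h)$ for $\varepsilon\le t\le a$, then the same inequality holds for all $t\ge\varepsilon$.
\end{lem}

\begin{proof}
Let $\sigma'=(1+\sigma)/2>1$. Let $B$ be the df of $Y_i'=\max(Y_i-h,\varepsilon)$, that is, $B(t)=F_0(t+h)\one\{t\ge\varepsilon\}$. We claim that, for $\kappa$ small enough,
\begin{equation}\label{sub}
\cS B(t)\ge F_0^k(t+\sigma'h),\qquad t\ge a.
\end{equation}
We take $\kappa\le1/(4k)$ from the start. Since $\varepsilon\le\kappa a$, this gives $2k\varepsilon\le\frac12\min(t,1)$.

Write $U=S(Y_1,\dots,Y_k)$ and $U'=S(Y_1',\dots,Y_k')$. Let $U_i$ be obtained from $U$ on replacing $Y_i$ by $0$. Then $U_i$ is independent of $Y_i$, and $U-Y_i\le U_i\le U$. Always $U'\le U+\sigma\varepsilon$, and $U'=U-\sigma h$ if all $Y_i>2\varepsilon$. So on the event $\{U\le t+\sigma h,\ U'>t\}$ there is an $i$ with $Y_i\le2\varepsilon$ and $|U_i-t|\le2k\varepsilon$. As $U$ has the df $F_0^k$, it follows that
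\begin{equation}\label{loss}
\cS B(t)\ge F_0^k(t+\sigma h)-2\varepsilon\sum_{i=1}^kP(|U_i-t|\le2k\varepsilon).
\end{equation}

The density of $U$ is $p(y)=ke^{-y}F_0^{k-1}(y)$. By the Sukhatme--R\'enyi decomposition, $U$ is distributed as the sum of $U_i$ and an independent exponential rv of rate $j=\max(i,m)$. Therefore the density of $U_i$ at $y>0$ is
$$
p(y)+p'(y)/j\le k^2e^{-y}F_0^{k-2}(y).
$$
For $|y-t|\le\frac12\min(t,1)$ we have $e^{-y}\le e^{1/2}e^{-t}$ and, by concavity, $F_0(y)\le\frac32F_0(t)$. So the term subtracted in \eqref{loss} is at most $C_k\varepsilon^2e^{-t}F_0^{k-2}(t)$, where $C_k$ depends only on $k$.

On the other hand, $\sigma-\sigma'\ge1/(2k)$, $\sigma h\le1$ and $F_0(t)\ge F_0(a)\ge a/2$. Hence
$$
F_0^k(t+\sigma h)-F_0^k(t+\sigma'h)\ge\frac{ha}{4e}\,e^{-t}F_0^{k-2}(t).
$$
This proves \eqref{sub}, provided that also $\kappa\le1/(4eC_k)$.

Now let $c'=\inf_{t\ge\varepsilon}F(t)/F_0(t+h)$, so that $c'\ge F(\varepsilon)>0$, and suppose that $c'<c$. We have $F\ge c'B$ everywhere. Lemma \ref{compare} and \eqref{sub} give $F^k(t)=\cS F(t)\ge(c')^kF_0^k(t+\sigma'h)$ for $t\ge a$, that is,
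$$
\frac{F(t)}{F_0(t+h)}\ge c'\,\frac{F_0(t+\sigma'h)}{F_0(t+h)},\qquad t\ge a.
$$
The left side is at least $c$ on $[\varepsilon,a]$ and tends to $1$ at infinity. So a minimizing sequence for $c'$ eventually stays in a compact subset of $[a,\infty)$. On such a set the fraction on the right exceeds a constant greater than $1$, which is a contradiction.
\end{proof}

\begin{theorem}\label{unique}
Let $1\le m<k$, and let $X_1,\dots,X_k$ be i.i.d.\ real rv's with an arbitrary distribution. Then \eqref{char} holds if and only if $X_1$ is exponential or $X_1=0$ a.s.
\end{theorem}

\begin{proof}
Only necessity needs proof. Let $F(t)=P(X_1\le t)$. From \eqref{char} we get $F^k(t)\ge F^m(t)F^{k-m}(0)$, so $F(t)\ge F(0)$ whenever $F(t)>0$. Hence the left end $\ell$ of the support is finite. Comparing the left ends of the two sides of \eqref{char}, we find $\ell=\sigma\ell$, so $\ell=0$. Thus $F$ is a solution and $F(t)>0$ for $t>0$. Assume that $F(0)<1$, and put
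$$
b=\limsup_{t\to0+}F(t)/t\in[0,\infty].
$$

\emph{Step 1: if $b<\infty$, then $b>0$ and $F(t)\le F_0(bt)$ for all $t$.}
Take $\lambda>b$. The ratio $F(t)/F_0(\lambda t)$ is upper semicontinuous on $(0,\infty)$, has upper limit $b/\lambda<1$ at zero, and tends to $1$ at infinity. If its supremum $c$ exceeds $1$, then it is finite and is attained at some $t_0$. For $\Gamma(t)=cF_0(\lambda t)$ we then have $F\le\Gamma$ and
$$
\cS F(t_0)=F^k(t_0)=\Gamma^k(t_0)=\cS\Gamma(t_0).
$$
By Lemma \ref{compare}, $F=\Gamma$ near zero, so $b=c\lambda$, which is false. Hence $F(t)\le F_0(\lambda t)$, and it remains to let $\lambda\downarrow b$.

\emph{Step 2: $\liminf_{t\to0+}F(t)/t<\infty$.}
Otherwise, for any $\lambda>0$ and all sufficiently small $a$, we have $F(t/\lambda)\ge2t$ on $(0,a]$. Lemma \ref{barrier} then applies to $F(t/\lambda)$ with $h=\varepsilon=\kappa a$ and any $c<1$. Letting $a\to0$ and $c\to1$, we get $F(t)\ge F_0(\lambda t)$ for all $t>0$. As $\lambda$ is arbitrary, $F(0)=1$, contrary to our assumption.

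\emph{Step 3: there are $t_n\to0$ such that $\lambda_n:=F(t_n)/t_n\to b$ and
$$
\Phi_n(x):=F(t_nx)/F(t_n)\to x\quad\text{uniformly on }[0,1].
$$}
We first arrange that
\begin{equation}\label{peak}
\limsup_{n\to\infty}\Phi_n(x)\le x\quad\text{for all }x>0.
\end{equation}
If $b<\infty$, this holds for any $t_n\to0$ with $\lambda_n\to b$, because $b>0$. If $b=\infty$, Step 2 provides $A<\infty$ and $s_n\to0$ with $F(s_n)\le As_n$. Let $t_n$ maximize $F(t)/t$ over $t\ge s_n$. Then $\lambda_n\to\infty$ and $t_n\le1/\lambda_n\to0$. For $t_nx\ge s_n$ we have $\Phi_n(x)\le x$, and for $t_nx<s_n$ we have $\Phi_n(x)\le As_n/(\lambda_nt_n)\le A/\lambda_n$. So \eqref{peak} holds in this case too.

By \eqref{peak} and Helly's theorem, along a subsequence the measures with df's $\Phi_n$ converge vaguely on $[0,\infty)$, and the limiting df satisfies $\Phi(x)\le x$. Their $k$-fold products also converge vaguely. The set $\{S\le1\}$ is compact and $\cS\Phi_n(1)=\Phi_n^k(1)=1$, so $\cS\Phi(1)\ge1$. Lemma \ref{compare} with the solution $\Gamma(x)=x$ shows that $\Phi(x)=x$ on $[0,k)$. The convergence on $[0,1]$ is uniform, since the $\Phi_n$ are monotone and the limit is continuous.

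\emph{Step 4: the lower bound.}
Fix $c\in(0,1)$ and put $\delta=(1-c)/2$, so that $c(1+\delta)<1$. We apply Lemma \ref{barrier} to the solution $F(t/\lambda_n)$ with
$$
a=F(t_n)=\lambda_nt_n,\qquad\varepsilon=\kappa\delta a,\qquad h=\kappa\delta^2a .
$$
Here $\varepsilon^2=\kappa ha$. By Step 3, for large $n$ and all $x\in[\kappa\delta,1]$,
$$
F(ax/\lambda_n)=a\Phi_n(x)\ge c(1+\delta)ax\ge c(ax+h)\ge cF_0(ax+h),
$$
so the hypothesis of the lemma holds. We conclude that $F(t)\ge cF_0(\lambda_nt)$ for $t\ge t_n$. Now let $n\to\infty$ and then $c\to1$. If $b=\infty$, we get $F(0)=1$, which was excluded. So $b<\infty$ and $F(t)\ge F_0(bt)$. Together with Step 1, this gives $F(t)=F_0(bt)$.
\end{proof}

We can now justify the consistency asserted in \cite{Vol} and \cite{JMNOV}.

\begin{cor}
For any $1\le m<k$ the test based on $D_n$ is consistent against every continuous non-exponential $F$. Its lower slope is at least $b_D^2/k^2$, where $b_D=\sup_t|F^k(t)-\cS F(t)|>0$.
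\end{cor}

\begin{proof}
Theorem \ref{unique} gives $b_D>0$. Replacing one factor of the product measure at a time, we get $|D_n-b_D|\le2k\sup_t|F_n(t)-F(t)|$. Hence $D_n\to b_D$ a.s. Under $H_0$ we have $b_D=0$. The Dvoretzky--Kiefer--Wolfowitz inequality $P(\sup|F_n-F|\ge x)\le2e^{-2nx^2}$, see \cite{Mas}, then gives $P_{H_0}(D_n\ge a)\le2e^{-na^2/(2k^2)}$. Both assertions follow.
\end{proof}

\section{Local asymptotic optimality}

We return to $m=k-1$. Let $p_{n,d}=Q_{n,d}(N_{n,d})$ be the attained level of $N_{n,d}$. The functions $Q_{n,d}$ involve no unknown parameter and can be tabulated by simulation. Define
$$
T_n=\max_{1\le d\le n}\ \ln\frac1{d(d+1)\,p_{n,d}},
$$
and reject $H_0$ at level $\alpha$ if $T_n\ge\ln(1/\alpha)$. Below, $q_d(x)=P(\chi^2_d\ge x)$, and $Z_1,Z_2,\dots$ are independent standard normal rv's.

\begin{theorem}\label{main}
For every $k\ge2$ the scale-invariant statistic $T_n$ has the following properties.

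{\rm(i)} Under $H_0$ we have $P(T_n\ge s)\le e^{-s}$ for all $n$ and $s$, and $T_n$ converges in distribution to the finite rv
$$
T=\sup_{d\ge1}\ \ln\frac1{d(d+1)\,q_d(Z_1^2+\dots+Z_d^2)} .
$$

{\rm(ii)} Against every continuous non-exponential $F$ the test is consistent, and its lower slope is positive.

{\rm(iii)} For every $g\in\cG$,
$$
\underline c_T(\theta)\sim\overline c_T(\theta)\sim2K(\theta),\qquad\theta\to0 .
$$
Thus the local Bahadur efficiency of $T_n$ is $1$, and its domain of LAO is all of $\cG$.

{\rm(iv)} Let $g\in\cG$, $\tau>0$ and $\theta_n=\tau\sqrt{2\ln(1/\alpha)}\big/(\|\phi_0\|\sqrt n)$. If $\tau>1$, then the lower limit as $n\to\infty$ of the power of the test at $\theta_n$ tends to $1$ as $\alpha\to0$. If $\tau<1$, then the upper limit of the power of any level-$\alpha$ tests of $H_0$ at $\theta_n$ tends to $0$ as $\alpha\to0$.
\end{theorem}

\begin{proof}
(i) Under $H_0$ we have $P(p_{n,d}\le u)\le u$. Since $\sum_d1/(d(d+1))=1$, the union bound gives $P(T_n\ge s)\le e^{-s}$. The same argument applies to $T$, so $T$ is finite.

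Let $T_n^{(l)}$ and $T^{(l)}$ be the maxima over $d\le l$. By Theorem \ref{normal}, the rv's $\sqrt n\,I_n(v_j)$, $j\le l$, converge jointly to $Z_1,\dots,Z_l$. By P\'olya's theorem, $Q_{n,d}(\sqrt{x/n})\to q_d(x)$ uniformly in $x$. Hence $T_n^{(l)}\to T^{(l)}$ in distribution. The term with $d=1$ is at least $-\ln2$, so for $n\ge l$
$$
P(T_n\ne T_n^{(l)})\le\sum_{d>l}\frac2{d(d+1)}=\frac2{l+1}.
$$
The same bound holds for $T$. It remains to let $l\to\infty$.

(ii) By (i), the attained level $L_n$ of $T_n$ satisfies
\begin{equation}\label{level}
L_n\le e^{-T_n}\le d(d+1)\,p_{n,d},\qquad n\ge d .
\end{equation}
So the lower slope of $T_n$ is at least that of each $N_{n,d}$.

Suppose that the limit $I(F;w)$ in \eqref{lln} vanishes for all polynomials $w$. As $F$ is continuous, this means that
$$
\int_0^1\bigl(y^k-\cS F(F^{-1}(y))\bigr)w(y)\,dy=0
$$
for all $w$. Hence $\cS F(F^{-1}(y))=y^k$ for almost all $y$. We have $F^{-1}(y)\le t$ for $y<F(t)$, and $F^{-1}(y)\ge t$ for $y>F(t)$. So the monotonicity of $\cS F$ gives $\cS F(t)=F^k(t)$ for every $t$. By Theorem \ref{unique}, $F$ is exponential.

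Therefore, if $F$ is not exponential, some $N_{n,d}$ has a positive almost sure limit. By Theorem \ref{smooth}, $p_{n,d}$ then tends to zero exponentially fast a.s., and \eqref{level} proves (ii).

(iii) By \eqref{level} and Theorem \ref{smooth}, $\liminf_{\theta\to0}\underline c_T(\theta)/(2K(\theta))\ge e_d$ for every $d$. Since $e_d\to1$, the assertion follows from \eqref{BR}.

(iv) We use the local asymptotic normality implied by condition a), and Le Cam's third lemma; see \cite[Chapters 6 and 7]{vdV}. Put $z=\sqrt{2\ln(1/\alpha)}$.

Let $\tau>1$, and choose $d$ with $\tau^2e_d>1$. By Theorem \ref{normal}, under $\theta_n$ the vector $(\sqrt n\,I_n(v_j))_{j\le d}$ is asymptotically normal with identity covariance and a mean of length $\tau z\sqrt{e_d}$. The test rejects whenever $p_{n,d}\le\alpha/(d(d+1))$. The corresponding limiting critical value of $\sqrt n\,N_{n,d}$ is $z(1+o(1))$ as $\alpha\to0$. This proves the first assertion.

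Let $\tau<1$. Compare $g(\cdot,\theta_n)$ with the exponential law of rate $1+\theta_n\langle\phi,1-x\rangle$. Since $\phi=\phi_0+\langle\phi,1-x\rangle(1-x)$, under this exponential law the log-likelihood ratio of the sample equals
$$
\theta_n\sum_{i=1}^n\phi_0(X_i)-\tfrac12\tau^2z^2+o_P(1),
$$
and it is asymptotically $\mathcal N(-\frac12\tau^2z^2,\tau^2z^2)$. By the Neyman--Pearson lemma, the limiting power of level-$\alpha$ tests is at most $P(Z_1>z_\alpha-\tau z)$, where $P(Z_1>z_\alpha)=\alpha$. As $z_\alpha\sim z$, this bound tends to zero.
\end{proof}

Part (iv) says that $T_n$ is also fully efficient in the limiting Pitman sense. In (iii) and (iv) the family $g$ is arbitrary but fixed; no uniformity over $\cG$ is claimed.

\begin{thebibliography}{99}

\bibitem{ADMO} D.~G.~Aleksi\'c, D.~D\v zami\'c, B.~Milo\v sevi\'c, M.~Obradovi\'c. Extending an order-statistic characterization of the exponential distribution. arXiv:2607.13302 (2026).

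\bibitem{AV} B.~C.~Arnold, J.~A.~Villase\~nor. Exponential characterizations motivated by the structure of order statistics in samples of size two. Statist. Probab. Lett. {\bf 83} (2013), 596--601.

\bibitem{Bah} R.~R.~Bahadur. Some Limit Theorems in Statistics. SIAM, Philadelphia, 1971.

\bibitem{BN} H.~Berestycki, L.~Nirenberg. On the method of moving planes and the sliding method. Bol. Soc. Brasil. Mat. {\bf 22} (1991), 1--37.

\bibitem{BJ} R.~H.~Berk, D.~H.~Jones. Relatively optimal combinations of test statistics. Scand. J. Statist. {\bf 5} (1978), 158--162.

\bibitem{CY} S.~Chakraborty, G.~P.~Yanev. Characterization of exponential distribution through equidistribution conditions for consecutive maxima. J. Statist. Appl. Probab. {\bf 2} (2013), 237--242.

\bibitem{CMO} M.~Cupari\'c, B.~Milo\v sevi\'c, M.~Obradovi\'c. New consistent exponentiality tests based on $V$-empirical Laplace transforms with comparison of efficiencies. arXiv:1904.00840 (2019).

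\bibitem{IL} T.~Inglot, T.~Ledwina. Asymptotic optimality of data-driven Neyman's tests for uniformity. Ann. Statist. {\bf 24} (1996), 1982--2019.

\bibitem{JMNOV} M.~Jovanovi\'c, B.~Milo\v sevi\'c, Ya.~Yu.~Nikitin, M.~Obradovi\'c, K.~Yu.~Volkova. Tests of exponentiality based on Arnold--Villasenor characterization and their efficiencies. Comput. Statist. Data Anal. {\bf 90} (2015), 100--113.

\bibitem{KB} V.~S.~Korolyuk, Yu.~V.~Borovskikh. Theory of $U$-statistics. Kluwer, Dordrecht, 1994.

\bibitem{Mas} P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. Ann. Probab. {\bf 18} (1990), 1269--1283.

\bibitem{MO} B.~Milo\v sevi\'c, M.~Obradovi\'c. Some characterizations of the exponential distribution based on order statistics. Appl. Anal. Discrete Math. {\bf 10} (2016), 394--407.

\bibitem{Ney} J.~Neyman. ``Smooth test'' for goodness of fit. Skand. Aktuarietidskr. {\bf 20} (1937), 149--199.

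\bibitem{Nik95} Ya.~Yu.~Nikitin. Asymptotic Efficiency of Nonparametric Tests. Cambridge University Press, New York, 1995.

\bibitem{Nik17} Ya.~Yu.~Nikitin. Tests based on characterizations, and their efficiencies: a survey. arXiv:1707.01522 (2017).

\bibitem{NP} Ya.~Yu.~Nikitin, E.~V.~Ponikarov. Rough large deviation asymptotics of Chernoff type for von Mises functionals and $U$-statistics. Proc. St.~Petersburg Math. Soc. {\bf 7} (1999), 124--167; English transl. in AMS Transl. Ser.~2 {\bf 203} (2001), 107--146.

\bibitem{Tus} G.~Tusn\'ady. On asymptotically optimal tests. Ann. Statist. {\bf 5} (1977), 385--393.

\bibitem{vdV} A.~W.~van der Vaart. Asymptotic Statistics. Cambridge University Press, Cambridge, 1998.

\bibitem{Vol} K.~Yu.~Volkova. Tests of exponentiality based on Yanev--Chakraborty characterization, and their efficiency. arXiv:1405.7210 (2014).

\bibitem{YC13} G.~P.~Yanev, S.~Chakraborty. Characterizations of exponential distribution based on sample of size three. Pliska Stud. Math. Bulgar. {\bf 23} (2013), 237--244.

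\bibitem{YC16} G.~P.~Yanev, S.~Chakraborty. A characterization of exponential distribution and the Sukhatme--R\'enyi decomposition of exponential maxima. Statist. Probab. Lett. {\bf 110} (2016), 94--102; arXiv:1412.8401.

\end{thebibliography}

\end{document}
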